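\documentclass[11pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm,booktabs}
\newtheorem{theorem}{Theorem}
\newtheorem{corollary}[theorem]{Corollary}
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{remark}[theorem]{Remark}
\newcommand{\E}{\mathbb{E}}
\newcommand{\prob}{\mathbb{P}}
\newcommand{\R}{\mathbb{R}}
\newcommand{\KL}{d_{\rm KL}}
\newcommand{\dH}{d_{\rm H}}
\newcommand{\cL}{\mathcal{L}}
\newcommand{\cB}{\mathcal{B}}
\DeclareMathOperator{\tr}{tr}
\DeclareMathOperator{\diag}{diag}
\DeclareMathOperator{\sign}{sign}

\begin{document}
\title{Spike-and-slab node selection can keep\\ polynomially more nodes than it needs}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
\noindent
Spike-and-slab priors on the incoming weights of each node are meant to give neural networks that are both accurate and small. We show that these aims can conflict even when a small accurate network exists. The target is the normalized sum of squares on $[0,1]^p$, which $2p$ swish nodes approximate with squared error $O(1/p)$. Let $S$ be the number of active first-layer nodes and $\epsilon$ the Hellinger error. For every Gaussian scale mixture slab, including group lasso and group horseshoe, and for every depth, width and activation, we prove that $\max(S,p)\,\epsilon^2\ge cp/\log^2p$ outside a set of prior probability $e^{-cp^2}$. For the standard models, the exact and variational posteriors obey the same inequality whenever the sample size is $o(p^2)$. The inequality is sharp up to its logarithm. With a mild inclusion penalty, the posteriors are consistent once $n\gg p\log p$, where the existing theory needs $n\gg p^2$, and their tempered versions trace out the trade-off. Edge selection is at least as accurate as this with only $O(p)$ nodes.
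\end{abstract}

\section{Introduction}
Jantre, Bhattacharya and Maiti \cite{JBM} prune Bayesian neural networks (BNNs) node by node with spike-and-slab group lasso (SS-GL) and group horseshoe (SS-GHS) priors. These extend their Gaussian-slab model SS-IG \cite{IG}. Pruning nodes rather than edges is intended to produce smaller weight matrices, and hence faster prediction. Their theory shows that the variational posterior is accurate when a network with few nodes approximates the truth. It charges $p+1$ parameters for each first-layer node, where $p$ is the input dimension, and it prescribes a prior inclusion probability that is exponentially small in $p$.

We ask how far this can be improved. For one simple target, the charge of $p+1$ per node turns out to be avoidable: with a milder inclusion probability, the same models learn from almost a factor $p$ fewer observations. But no choice of slab or architecture obtains this gain together with a small network. Table~\ref{tab} summarizes the results.

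The reason is that a group slab does not distinguish between directions. Placing $p$ nodes in a well-balanced configuration costs about $p^2$ in log prior probability, while a node with a random direction costs almost nothing. The posterior therefore becomes accurate by keeping many nodes. Our main task is to prove that later layers cannot avoid this, although $p$ generic linear measurements already determine the input.

\begin{table}[h]
\centering
\begin{tabular}{llll}
\toprule
Prior & Likelihood & Squared error & First-layer nodes\\
\midrule
Node, $\lambda_0$ as prescribed in \cite{JBM} & ordinary or tempered & $\approx1$ & $\le p^{\kappa}$\\
Node, $\lambda_0=1/k_1$ & ordinary & $\le p^{-\kappa/4}$ & $\ge p^{1+\kappa/4}$\\
Node, $\lambda_0=1/k_1$ & tempered & $\approx p^{-\kappa/2}$ & $\approx p^{1+\kappa/2}$\\
Edge & ordinary & $\le p^{-\kappa/2}$ & $\le p$\\
Edge & tempered & $\le p^{-\kappa}$ & $\le p$\\
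\bottomrule
\end{tabular}
\caption{\textbf{Orders up to logarithms} for $n=p^{1+\kappa}$, $0<\kappa<1$, and swish activation. The first layer has $k_1=n$ available nodes, each included with prior probability $\lambda_0$. The node rows hold for SS-IG, SS-GL and SS-GHS. To match the last row, each of them would need about $n$ nodes.}
\label{tab}
\end{table}

\subsection{Related Work}
\textbf{Sparse Bayesian networks.} Upper bounds on contraction rates are known for edge selection \cite{PR,CA,BSC} and node selection \cite{IG,JBM}. Vaintrob and H\"anni \cite{VH} relate the prior mass near a target to the size of a network computing it, up to polynomial factors. Coker et al.\ \cite{Coker} exhibit a failure of wide BNNs caused by the mean-field approximation, whereas our obstruction is already in the prior. We know of no earlier result showing that a node-selecting posterior must be polynomially wider than approximation requires.

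\medskip\noindent
\textbf{Lower bounds for dense layers.} Bounds for rotation-invariant learners \cite{Ng,WKA,LZA} exploit a target with many distinct rotations. Our target is rotation invariant, and it can be learned from few observations. Bounds for random features \cite{YS,GMMM} and for pruning untrained networks \cite{Ferre} concern a typical random first layer with a linear readout. In particular, \cite{GMMM} computes the risk of random features on quadratic targets, and our upper bound uses the same averaging effect. A posterior, however, learns its first layer and can put any number of layers above it. We therefore need a bound for arbitrary nonlinear readouts whose exceptional set is small enough to survive conditioning on the data. The sum of squares was used to compare dense and sparse networks numerically in \cite{ZZYL}. Our key estimate is a relative of the sketching lower bounds for quadratic forms in \cite{Andoni}, with the difference that the query is generated by the unknown matrix itself.

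\subsection{Our Contributions}
\begin{itemize}
\item We bound the product of width and squared error from below, for all Gaussian scale mixture slabs and all depths (Theorem~\ref{thm:prior}). The bound passes to exact and variational posteriors (Corollary~\ref{cor:post}).
\item We prove consistency of SS-IG, SS-GL and SS-GHS far below the sample size needed in \cite{JBM}. For tempered posteriors we determine both the error and the number of retained nodes up to logarithms (Theorem~\ref{thm:upper}).
\item We show that edge selection can retain polynomially fewer \emph{nodes} than node selection does at the same accuracy (Proposition~\ref{prop:edge}).
\end{itemize}

\section{Preliminaries}
\subsection{Bayesian Neural Networks}
We observe $n$ independent pairs with $x_i\sim U[0,1]^p$ and $y_i|x_i\sim N(\eta_0(x_i),1)$, as in \cite[Section 4]{JBM}. Throughout,
\begin{equation}\label{e:target}
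\eta_0(x)=\frac{|x|^2-p/3}{\sqrt p},
\end{equation}
which has mean $0$ and variance $4/45$. Limits are taken as $p\to\infty$, with $n=n(p)$.

The network $\eta_\theta$ has activation $\psi$ and hidden widths $k_1,\dots,k_L$, with $k_0=p$ and $k_{L+1}=1$. The vector $w_{lj}\in\R^{k_l+1}$ holds the bias and incoming weights of node $j$ in layer $l+1$. Let
\[
S=\#\{j:w_{0j}\ne0\},\qquad u=\eta_\theta-\eta_0 .
\]
In the operation count of \cite{JBM}, the first layer alone costs $S(p+1)$ multiplications. The squared Hellinger distance between model and truth is
\begin{equation}\label{e:hell}
\dH^2=\E_x\big[1-e^{-u(x)^2/8}\big]\ \ge\ \tfrac19\,\E_x\min(u(x)^2,1).
\end{equation}
We write $\|u\|_2^2=\E_xu(x)^2$ and $a\vee b=\max(a,b)$. For matrices, $\|\cdot\|$ and $\|\cdot\|_F$ are the operator and Frobenius norms.

\subsection{Variational Inference}
Let $\pi$ be a prior on $\theta$ and latent variables $\varpi$, and let $P_\theta^n,P_0^n$ be the likelihoods under the model and the truth. For a fixed $\beta\in(0,1]$ define
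\[
\cL(q)=\KL(q,\pi)+\beta\,\E_q\log\frac{P_0^n}{P_\theta^n},\qquad
\Delta(q)=\KL(q,\pi)+\frac n2\,\E_q\|u\|_2^2 .
\]
Given a family $\mathcal Q$, let $\pi^*\in\mathcal Q$ be any measurable choice with $\cL(\pi^*)\le\inf_{\mathcal Q}\cL+1$. The case $\beta=1$ is the procedure of \cite{JBM}, and $\beta<1$ is its tempered version. When $\mathcal Q$ contains all distributions, the minimizer is the exact (tempered) posterior. Expressions such as $\E\,\pi^*(\cdot)$ average over the data.

\section{Structured Sparsity: Node Priors}\label{sec:priors}
We call $\pi$ a \emph{node prior} if, given $\varpi$ and all weights after the first layer, the vectors $w_{0j}$ are independent, and each is either $0$ or $N(0,V_{0j}I)$. The choice and the variance $V_{0j}>0$ may depend in any way on the conditioning variables.

\medskip\noindent
\textbf{Prior:} The three models of \cite{IG,JBM} are node priors. They have independent indicators $z_{lj}\sim{\rm Ber}(\lambda_l)$ with $\lambda_L=1$, and $w_{lj}\sim(1-z_{lj})\delta_0+z_{lj}N(0,V_{lj}I)$.
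\begin{itemize}
\item SS-IG has $V_{lj}=\sigma_0^2$.
\item SS-GL has $V_{lj}=\sigma_0^2\tau_{lj}^2$. The global variable $\varsigma^2$ has a Gamma law. Given $\varsigma^2$, the local variables $\tau_{lj}^2$ are independent Gamma with shape $k_l/2+1$ and rate $\varsigma^2/2$.
\item SS-GHS has $V_{lj}=\sigma_0^2c_{\rm reg}^2\tau_{lj}^2\zeta^2/(c_{\rm reg}^2+\tau_{lj}^2\zeta^2)$, with independent half-Cauchy $\tau_{lj}$ (local) and $\zeta$ (global). Each of $\tau_{lj}^2$ and $\zeta^2$ is represented as a product of independent Gamma and inverse Gamma variables.
\end{itemize}
\textbf{Variational family:} The pairs $(z_{lj},w_{lj})$ are independent, with $z_{lj}\sim{\rm Ber}(\gamma_{lj})$. Given $z_{lj}=1$, the vector $w_{lj}$ is Gaussian with diagonal covariance; otherwise it is $0$. Each Gamma or inverse Gamma variable receives an independent log-normal factor.

By a \emph{standard model} we mean one of these three priors, with $\mathcal Q$ equal either to this family or to the set of all distributions.

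\section{Accuracy versus Compression: Theory}
For the standard models we use the following conditions.
\begin{enumerate}
\item[A.1] The activation $\psi$ is Lipschitz and $\psi(0)=0$.
\item[A.2] The constants $\sigma_0$, $c_{\rm reg}$ and the hyperparameters of the global scales are fixed.
\item[A.3] We have $L\le p$, and the hidden widths lie between $2$ and a fixed power of $p$. For $l<L$, $\lambda_l=e^{-A_l}/k_{l+1}$ with $A_l\ge0$.
\item[A.4] We have $\psi(t)-\psi(-t)=t$, and $\psi(t)-\max(t,0)$ is integrable.
\end{enumerate}
ReLU and swish, $\psi(t)=t/(1+e^{-t})$, satisfy A.1 and A.4. The prescription in \cite[Corollaries 2 and 4]{JBM} is $A_l=C_l(k_l+1)\vartheta_l$, where $\vartheta_l$ is their complexity per weight. It gives $A_0\ge cp$ whenever $C_0\vartheta_0$ is bounded away from zero. Unnumbered constants $c,C$ may change from line to line. In statements about standard models they may depend on $\beta$ and on the fixed quantities in A.1--A.4.

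\subsection{The lower bound}
\begin{theorem}\label{thm:prior}
There are absolute constants $c_0>0$ and $p_0$ such that the following holds for $p\ge p_0$. For every depth, all widths, every Borel activation and every node prior, the set
\[
\cB=\Big\{\theta:\ (S\vee p)\,\dH^2\le\frac{c_0\,p}{\log^2p}\Big\}
\qquad\text{satisfies}\qquad \pi(\cB)\le e^{-c_0p^2}.
\]
\end{theorem}

\begin{corollary}\label{cor:post}
Let $\beta\in(0,1]$ and $p\ge p_0$.
\begin{enumerate}
\item[(a)] For every node prior and every family $\mathcal Q$, $\ \E\,\pi^*(\cB)\le(\inf_{\mathcal Q}\Delta+2)/(c_0p^2)$.
\item[(b)] For a standard model under A.1--A.3, $\ \E\,\pi^*(\cB)\le C(n+p)/p^2$.
\item[(c)] If in (b) we also have $n=o(p^2)$ and $A_0\ge cp$, then $\E\,\pi^*(\dH^2\le c_0/\log^2p)\to0$.
\end{enumerate}
\end{corollary}

Thus, for $n=o(p^2)$, posterior draws with squared error at most $p^{-\kappa}$ have at least $c_0p^{1+\kappa}/\log^2p$ nodes, up to an event of vanishing probability. Under the prescribed inclusion probability, no such accuracy is reached.

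\subsection{Attaining the bound}
Write $X\preceq a$ if $\E\,\pi^*(X>M_pa)\to0$ for every sequence $M_p\to\infty$. Write $a\preceq X$ if $\E\,\pi^*(X<a/M_p)\to0$ for every such sequence.

\begin{theorem}\label{thm:upper}
Consider a standard model of fixed depth $L\ge1$ under A.1--A.4. Put
\[
\Lambda=A_0+\log p,\qquad \delta=\sqrt{p\Lambda/n}.
\]
Assume $\delta\le1$, $n\Lambda=o(p^3)$, $k_1\ge p/\delta$, and $A_l\le n\delta$ for $1\le l<L$. Then
\begin{align*}
\beta<1:&& \frac{\delta}{\log^2p}&\preceq\dH^2\preceq\delta, & \frac{p}{\delta\log^2p}&\preceq S\vee p\preceq\frac p\delta;\\
\beta=1:&& \frac{\delta}{\log^2p}&\preceq\dH^2\preceq\sqrt\delta, & \frac{p}{\sqrt\delta\,\log^2p}&\preceq S\vee p\preceq\frac p\delta .
\end{align*}
\end{theorem}

With $A_0=0$, the posterior is consistent once $n/(p\log p)\to\infty$. Raising $A_0$ moves the tempered posterior along the curve $S\,\dH^2\approx p$, so Theorem~\ref{thm:prior} and Corollary~\ref{cor:post} are sharp up to the factor $\log^2p$. The orders are the same for the Gaussian, lasso and horseshoe slabs.

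Neither approximation nor estimation requires this many nodes. Consider the \emph{edge prior} on a network with $K$ parameters, under which each parameter is independently $N(0,1)$ with probability $1/K$ and $0$ otherwise. Its mean-field family consists of products of mixtures of $\delta_0$ and a Gaussian, as in \cite{BSC}.

\begin{proposition}\label{prop:edge}
Let $\psi$ be swish, $L=1$, $2p\le k_1\le p^C$ and $n\le p^2$. Some network $\eta^\dagger$ with $2p$ active nodes satisfies $\|\eta^\dagger-\eta_0\|_2^2\le C/p$. Under the edge prior, the exact and mean-field posteriors satisfy $S\preceq p$. They also satisfy $\dH^2\preceq p\log p/n$ if $\beta<1$, and $\dH^2\preceq\sqrt{p\log p/n}$ if $\beta=1$.
\end{proposition}

\subsection{Discussion of theoretical derivations}
Once everything except the first layer is fixed, the network is a fixed function of a Gaussian matrix applied to $x$. Theorem~\ref{thm:prior} reduces to the following statement.

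\begin{theorem}\label{thm:decode}
There are absolute constants $c_*\in(0,1)$ and $d_*$ such that the following holds for $d\ge d_*$ and $m\ge1$. Let $G$ be an $m\times d$ standard Gaussian matrix, and let $g\sim N(0,I_d)$ be independent of it. For every Borel function $F:\R^m\to\R$,
\[
\prob_G\Big\{\ \prob_g\Big(\big|F(Gg)-|g|^2\big|>\frac{c_*d}{\sqrt{m\vee d}}\Big)\le c_*\ \Big\}\le e^{-c_*d^2}.
\]
\end{theorem}

The Johnson--Lindenstrauss estimate $|Gg|^2/m$ has error of order $d/\sqrt m$. For $m\ge d$, the theorem says that no fixed decoder beats this by a large constant factor, except on an $e^{-c_*d^2}$ fraction of matrices. A decoder that knew $G$ would make no error.

The idea of the proof is as follows. Mix the laws of $Gg$ over the matrices on which $F$ succeeds. The decoder gives a test showing that this mixture changes quickly under the Ornstein--Uhlenbeck flow. If the set of matrices is large, a second moment computation bounds the mixture density. Analyticity of the flow on $L^r$, for $r$ close to $1$, then shows that the mixture changes slowly, a contradiction.

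\begin{remark}
The exponent $p^2$ in Theorem~\ref{thm:prior} is optimal up to a logarithm. Take SS-IG with $A_0=0$ and the architecture of Proposition~\ref{prop:edge}. With prior probability $e^{-O(p^2\log p)}$, exactly $2p$ specified nodes are active and the $O(p^2)$ relevant weights lie within $p^{-C}$ of those of $\eta^\dagger$. Such networks lie in $\cB$.
\end{remark}

\begin{remark}
The rates in \cite{JBM} do not give consistency for \eqref{e:target} when $n\le p^2$. They add a squared sup-norm approximation error to a term proportional to $s_0(p+1)/n$, where $s_0$ counts the first-layer nodes of the approximant. If $s_0\le p/2$, the approximant is constant along a subspace $E$ of dimension at least $p/2$. A vertex $v$ of $E\cap[-\frac12,\frac12]^p$ has $|v|^2\ge p/8$. The second difference of $\eta_0$ at the center of the cube with step $v$ is $2|v|^2/\sqrt p$, so the sup-norm error is at least $\sqrt p/16$.
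\end{remark}

\section{Conclusion}
On the target \eqref{e:target}, the sample size needed by SS-GL and SS-GHS can be reduced from about $p^2$ to about $p\log p$. In the range gained, the number of retained nodes must grow at least in inverse proportion to the squared error, up to logarithms. Heavier tails, more layers and richer variational families do not change this. To escape the bound in this range, a prior must leave the class of node priors, as the edge prior does.

\section{Limitations and Future Work}
We treat one target in growing dimension, and we do not claim that node selection behaves this way on typical data. For $\beta=1$, Theorem~\ref{thm:upper} proves a polynomial excess of nodes but does not determine its exponent. Matching exponents are proved only for $\beta<1$. The factor $\log^2p$ comes from Lemma~\ref{lem:cube}, and we do not know whether it is needed. Finally, the results concern near-optimal values of the variational objective, not the path of a particular optimizer.

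\appendix
\section{Definitions and General Lemmas}
Let $\nu$ be the standard Gaussian measure on $\R^N$, and let $(P_t)$ be its Ornstein--Uhlenbeck semigroup. We use the following known facts.
\begin{enumerate}
\item[F.1] For $1<r<\infty$, $(P_t)$ extends to a holomorphic semigroup of contractions on $L^r(\nu)$ in the sector $|\arg t|<\arccos|1-2/r|$. This is due to Bakry and to Liskevich and Perelmuter; see \cite[Proposition 3]{CD}.
\item[F.2] Let $O$ be Haar distributed on $SO(N)$, $N\ge3$. If $f$ is $\ell$-Lipschitz for $\|\cdot\|_F$ and $\E f(O)=0$, then $\E e^{tf(O)}\le e^{C\ell^2t^2/N}$ \cite[Chapter 5]{Meckes}.
\item[F.3] For $m\ge d$, all singular values of an $m\times d$ standard Gaussian matrix lie within $2\sqrt d$ of $\sqrt m$ with probability at least $1-2e^{-d/2}$ \cite[Theorem II.13]{DS}.
\item[F.4] A standard Gaussian vector lies within distance $t$ of any given closed set of probability at least $1/2$, except with probability at most $e^{-t^2/2}$ \cite{Ledoux}.
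\end{enumerate}

\begin{lemma}\label{lem:slow}
If $f$ is a probability density with respect to $\nu$ and $\int f^2d\nu\le e^{H}$, then $\|\partial_tP_tf\|_{L^1(\nu)}\le e\sqrt H/t$ for $t>0$.
\end{lemma}
\begin{proof}
The sine of the angle in F.1 is $2\sqrt{r-1}/r$, which is at least $\sqrt{r-1}$ for $r\le2$. Cauchy's estimate therefore gives $\|\partial_tP_th\|_r\le\|h\|_r/(t\sqrt{r-1})$ for $1<r\le2$. If $H\le1$, take $r=2$ and $h=f-1$, for which $\|h\|_2^2\le e^H-1\le2H$. If $H>1$, take $r=1+1/H$ and $h=f$. Jensen's inequality for the measure $f\,d\nu$ gives $\int f^rd\nu\le(\int f^2d\nu)^{r-1}\le e$.
\end{proof}

\begin{lemma}\label{lem:cube}
Let $d=\lfloor p/3\rfloor$ and $h=1/(8\sqrt{\log p})$. There is a random pair $(b,V)\in\R^p\times\R^{p\times d}$ with $V^\top V=I_d$ and $V^\top b=0$ such that, for an independent $g\sim N(0,I_d)$, the law of $b+hVg$ is within $o(1)$ of $U[0,1]^p$ in total variation.
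\end{lemma}
\begin{proof}
Let $f$ be the density of the sum of independent $U[\frac14,\frac34]$ and $N(0,h^2)$ variables. Then $f\le2$, and its mass $\varepsilon$ outside $[0,1]$ is at most $e^{-1/(32h^2)}=p^{-2}$. The function $f_1=(2-f)/(1+\varepsilon)$ on $[0,1]$ is a probability density, and $(f+f_1)/2\ge1-\varepsilon$ on $[0,1]$. Hence a vector $\tilde x$ with independent coordinates of density $(f+f_1)/2$ is within $p\varepsilon\le1/p$ of uniform.

Generate each coordinate from $f$ or $f_1$ by a fair coin. With probability $1-o(1)$, at least $d+1$ coordinates use $f$; let $J$ be the first $d+1$ of them. Then $\tilde x=a+hg'$, where, given $(J,a)$, the vector $g'$ is standard Gaussian on $\R^J$. Choose an orthonormal $d$-frame $V$ in $\R^J\cap a^\perp$, measurably in $(J,a)$. Put $g=V^\top g'$ and $b=a+h(g'-Vg)$. These have the stated properties, and $\tilde x=b+hVg$. On the exceptional event use $b=0$, a fixed $V$ and a fresh $g$.
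\end{proof}

The next lemma uses the standard change-of-measure argument. Part (b) is the usual bound for tempered posteriors \cite{Zhang,AR}.

\begin{lemma}\label{lem:dv}
Let $q$ be a data-dependent distribution with $\E\cL(q)\le B$.
\begin{enumerate}
\item[(a)] For bounded $h(\theta,\varpi)$, $\ \E\E_qh\le B+\log\E_\pi e^h$.
\item[(b)] If $\beta<1$, then $\E\E_q\dH^2\le B/(4\beta(1-\beta)n)$.
\item[(c)] If $\beta=1$, then $\E\E_q\dH^2\le2\sqrt{B/n}$.
\end{enumerate}
\end{lemma}
\begin{proof}
Allow $h$ to depend on the data. The Donsker--Varadhan and Jensen inequalities give
\[
\E\E_qh\le B+\log\E_\pi\E\big[e^h(P_\theta^n/P_0^n)^\beta\big].
\]
Part (a) follows since $\E(P_\theta^n/P_0^n)^\beta\le1$. By concavity, $1-e^{-sv}\ge s(1-e^{-v})$ for $s\in[0,1]$ and $v\ge0$. Hence $\E_xe^{-su^2/8}\le e^{-s\dH^2}$. For (b), this gives
\[
\E(P_\theta^n/P_0^n)^\beta=\big(\E_xe^{-\beta(1-\beta)u^2/2}\big)^n\le e^{-4\beta(1-\beta)n\dH^2},
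\]
and we take $h=4\beta(1-\beta)n\dH^2$.

For (c), let $R=\sum_i(y_i-\eta_0(x_i))^2$ and $0<t\le1/8$. A Gaussian integral gives
\[
\E\big[e^{-tR}P_\theta^n/P_0^n\big]=(1+2t)^{-n/2}\big(\E_xe^{-tu^2/(1+2t)}\big)^n\le(1+2t)^{-n/2}e^{-6nt\dH^2}.
\]
Take $h=6nt\dH^2-tR+\frac n2\log(1+2t)$. Since $\E R=n$, we get $6nt\,\E\E_q\dH^2\le B+nt^2$. For $0<B\le n$ choose $t=\sqrt{B/n}/8$. The case $B=0$ follows by a limit, and the case $B>n$ is trivial.
\end{proof}

\section{Requisite Lemmas for Theorem \ref{thm:decode}}
\begin{lemma}[Fixed spectrum]\label{lem:orbit}
For every $b>0$ there are $a_1,c_1>0$ with the following property. Let $N\ge3$ and $0<a\le a_1$, and let $D=\diag(D_1,\dots,D_N)$ satisfy
\[
\tr D=0,\qquad\|D\|\le a,\qquad\|D\|_F^2\ge ba^2N .
\]
For $O\in SO(N)$ and $g\sim N(0,I_N)$, put $Z=O(I+D)^{1/2}g$ and $T=g^\top Dg$. Then, for every Borel $\phi:\R^N\to[-1,1]$, the set
\[
\mathcal G=\{O:\ \E_g[\phi(Z)T]\ge\|D\|_F/10\}
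\]
has Haar measure at most $e^{-c_1N^2}$.
\end{lemma}
\begin{proof}
Let $\varepsilon=\varepsilon(b)>0$ be small, and set $c_1=\varepsilon^2$ and $a_1=\min(\sqrt\varepsilon,1/40)$. Suppose that $\mathcal G$ has measure greater than $e^{-\varepsilon^2N^2}$, and let $Q$ be Haar measure conditioned on $\mathcal G$. Write $Y=ODO^\top$, so that $Z\sim N(0,I+Y)$. Define
\[
f_s=\E_Q\frac{dN(0,I+sY)}{d\nu},\qquad\Psi(s)=\int\phi f_s\,d\nu,\qquad0\le s\le2 .
\]
We bound $\Psi'(1)$ in two ways.

\emph{Step 1: the lower bound.} The score of $N(0,I+sY)$ at $s=1$, evaluated at $Z$, is
\[
\ell=\frac12\sum_i\frac{D_i}{1+D_i}(g_i^2-1).
\]
Thus $\Psi'(1)=\E_Q\E_g[\phi(Z)\ell]$. Since $\tr D=0$, we have $T=\sum_iD_i(g_i^2-1)$, so
\[
\E|T-2\ell|\le\Big(2\sum_i\frac{D_i^4}{(1+D_i)^2}\Big)^{1/2}\le2a\|D\|_F\le\frac{\|D\|_F}{20}.
\]
By the definition of $\mathcal G$,
\begin{equation}\label{e:fast}
\Psi'(1)\ge\|D\|_F/40 .
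\end{equation}

\emph{Step 2: a second moment.} Let $Y'$ be an independent copy of $Y$ under $Q$. Both have norm at most $1/40$, and a Gaussian integral gives
\[
\int f_2^2\,d\nu=\E\det(I-4YY')^{-1/2}.
\]
Expanding the logarithm and using $|\tr(4YY')^k|\le N(4a^2)^k$ for $k\ge2$, we get
\[
-\tfrac12\log\det(I-4YY')\le2\tr(YY')+6a^4N .
\]
Fix $Y'$. The function $O\mapsto\tr(ODO^\top Y')$ has Haar mean $\tr D\,\tr Y'/N=0$. Its Lipschitz constant is at most $2\|D\|\|Y'\|_F\le2a^2\sqrt N$. For $r\ge1$, Jensen's inequality and F.2 give
\[
\E_Qe^{2\tr(YY')}\le\Big(e^{\varepsilon^2N^2}\,\E_{\rm Haar}\,e^{2r\tr(YY')}\Big)^{1/r}\le\exp\Big(\frac{\varepsilon^2N^2}{r}+Ca^4r\Big).
\]
Choose $r=\varepsilon N/a^2\ge1$ and use $a^2\le\varepsilon$. We obtain $\int f_2^2d\nu\le e^H$ with $H=C\varepsilon a^2N$, where $C$ is absolute.

\emph{Step 3: the upper bound.} The Ornstein--Uhlenbeck flow takes $N(0,I+sY)$ to $N(0,I+e^{-2t}sY)$. Hence $P_tf_2=f_{2e^{-2t}}$. At $t=\frac12\log2$, the parameter $2e^{-2t}$ equals $1$ and has derivative $-2$. Lemma~\ref{lem:slow} gives
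\[
|\Psi'(1)|\le e\sqrt H/\log2\le4\sqrt H .
\]
Together with \eqref{e:fast}, this yields $ba^2N\le\|D\|_F^2\le C\varepsilon a^2N$. This is false when $\varepsilon$ is small enough in terms of $b$.
\end{proof}

The extreme singular values of a Gaussian matrix deviate with probability much larger than $e^{-cd^2}$, so we must discard a few of them.

\begin{lemma}[Spread of the spectrum]\label{lem:spec}
Let $d$ be large and $m\ge16d$. Let $s_1\ge\dots\ge s_d$ be the singular values of an $m\times d$ standard Gaussian matrix $G$, and put $J=\{i:|s_i-\sqrt m|\le3\sqrt d\}$. With probability at least $1-e^{-d^2/20000}$,
\[
|J|\ge d/2\qquad\text{and}\qquad\min_t\sum_{i\in J}(s_i-t)^2\ge d^2/100 .
\]
\end{lemma}
\begin{proof}
Let $\mathcal A$ be the set of matrices whose singular values all lie within $2\sqrt d$ of $\sqrt m$ and whose columns satisfy $\sum_{i\ne j}\langle G_i,G_j\rangle^2\ge d^2m/2$. The last sum has mean $d(d-1)m$. Each term has variance $2m^2+6m$. Terms sharing one index have covariance $2m$, and terms with disjoint indices are independent. So the variance of the sum is $O(d^2m^2)$. By Chebyshev's inequality and F.3, $\prob(\mathcal A)\ge1/2$.

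Let $G'\in\mathcal A$ have singular values $s_i'$, with mean $t$. Since $s_i'+t\le3\sqrt m$,
\[
9m\sum_i(s_i'-t)^2\ge\|G'^\top G'-t^2I\|_F^2\ge d^2m/2 .
\]
Hence $\min_t\sum_i(s_i'-t)^2\ge d^2/18$.

By F.4, with the stated probability there is $G'\in\mathcal A$ with $\|G-G'\|_F\le d/100$. Mirsky's inequality then gives $\sum_i(s_i-s_i')^2\le d^2/10^4$. Every $i\notin J$ has $|s_i-s_i'|>\sqrt d$, so there are at most $d/10^4$ such indices. Let $t'$ be the mean of $(s_i')_{i\in J}$. All $s_i'$ lie within $4\sqrt d$ of $t'$, so
\[
\sum_{i\in J}(s_i'-t')^2\ge\frac{d^2}{18}-\frac{16d^2}{10^4}\ge\frac{d^2}{25}.
\]
The distance from $(s_i)_{i\in J}$ to the constant vectors is therefore at least $d/5-d/100\ge d/10$.
\end{proof}

\section{Lower Bound Proofs}
\subsection{Proof of Theorem \ref{thm:decode}}
Let $M\ge900$ be a large absolute integer. It suffices to treat $m\ge Md$. Otherwise we append rows that $F$ ignores, which costs a factor $\sqrt M$ in $c_*$.

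\emph{Step 1: isolating a rotation.} We can realize $G$ as $U\diag(s)V^\top$, where $U$ is a uniform orthonormal $d$-frame in $\R^m$, independent of $(s,V)$. Condition on $(s,V)$ in the event of Lemma~\ref{lem:spec}. Put
\[
N=|J|,\qquad\sigma^2=\frac1N\sum_{i\in J}s_i^2,\qquad D_i=\frac{s_i^2}{\sigma^2}-1\quad(i\in J).
\]
Then $\tr D=0$. Both $\sigma$ and the $s_i$, $i\in J$, lie within $3\sqrt d\le\sqrt m/10$ of $\sqrt m$. So $\sqrt m\,|D_i|$ lies between $|s_i-\sigma|$ and $3|s_i-\sigma|$, and
\begin{equation}\label{e:D}
\|D\|\le a:=18\sqrt{d/m},\qquad\|D\|_F^2\ge\frac{d^2}{100m}\ge\frac{a^2N}{32400}.
\end{equation}
For $M$ large, Lemma~\ref{lem:orbit} applies with $b=1/32400$.

Multiplying $U$ on the right by an independent Haar matrix $O\in SO(N)$, acting on the coordinates in $J$, does not change its law. Do so, and condition on $U$, so that only $O$ remains random. Rename $V^\top g$ as $g$, which preserves its law and norm. With $Z=O(I+D)^{1/2}g_J$, the argument of $F$ becomes
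\[
\sigma U_JZ+U_{J^c}\diag(s_{J^c})g_{J^c}.
\]
So the decoder's output is $\tilde F(Z,g_{J^c})$ for a function $\tilde F$ that does not depend on $O$.

\emph{Step 2: from a decoder to a test.} Define
\[
T=|Z|^2-|g_J|^2=g_J^\top Dg_J,\qquad\hat T=|Z|^2+|g_{J^c}|^2-\tilde F(Z,g_{J^c}).
\]
Then $\hat T-T=|g|^2-\tilde F$. Let $\phi(Z)$ be the average of $\sign\hat T$ over $g_{J^c}$. The function $\phi$ does not depend on $O$.

Suppose that $O$ lies in the event of the theorem. By \eqref{e:D}, $|\hat T-T|\le10c_*\|D\|_F$ with probability at least $1-c_*$. The signs of $T$ and $\hat T$ agree unless $|T|\le|\hat T-T|$. The Cauchy--Schwarz inequality therefore gives
\[
\E[\phi(Z)T]=\E[T\sign\hat T]\ge\E|T|-20c_*\|D\|_F-2\sqrt{c_*\E T^2}.
\]
Here $\E T^2=2\|D\|_F^2$ and $\E T^4\le15(\E T^2)^2$. By H\"older's inequality, $\E|T|\ge\sqrt{2/15}\,\|D\|_F$. For $c_*\le10^{-3}$ we obtain $\E[\phi(Z)T]\ge\|D\|_F/10$, so $O\in\mathcal G$.

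The probability in the theorem is thus at most $e^{-d^2/20000}+e^{-c_1d^2/4}$. This is at most $e^{-c_*d^2}$ for $c_*$ small and $d$ large. \qed

\subsection{Proof of Theorem \ref{thm:prior}}
Condition on $\varpi$, on the weights after the first layer and on the first-layer biases. This fixes $S$. With $m=S\vee1$, we can write $\eta_\theta(x)=F_0(Wx)$ for all $x\in\R^p$. Here $W$ is an $m\times p$ standard Gaussian matrix, and $F_0$ is a fixed Borel function that absorbs the scales. Take $d,h,b,V,g$ from Lemma~\ref{lem:cube}, and set
\[
t=\frac{c_*h^2d}{\sqrt{p\,(m\vee d)}}\le1,\qquad\text{so that}\qquad t^2\ge\frac{c\,p}{(S\vee p)\log^2p}.
\]
On $\cB$, \eqref{e:hell} and Markov's inequality give $\prob_x(|u(x)|>t)\le9c_0/c\le c_*/4$, provided $c_0$ is small. For large $p$, Lemma~\ref{lem:cube} then gives $\prob(|u(b+hVg)|>t)\le c_*/2$. By Markov's inequality again, for each $W$ in $\cB$ the event
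\begin{equation}\label{e:slice}
\prob_g\big(|u(b+hVg)|>t\big)\le c_*
\end{equation}
has probability at least $1/2$ over $(b,V)$.

Now fix $(b,V)$ instead. Since $V^\top b=0$, the matrix $G=WV$ is standard Gaussian and independent of $Wb$. Also $|b+hVg|^2=|b|^2+h^2|g|^2$. Given $Wb$, the event \eqref{e:slice} is exactly the event of Theorem~\ref{thm:decode} for
\[
F(v)=h^{-2}\big(\sqrt p\,F_0(Wb+hv)+p/3-|b|^2\big).
\]
It therefore has probability at most $e^{-c_*d^2}$ over $W$. By Fubini's theorem, $\pi(\cB)\le2e^{-c_*d^2}\le e^{-c_0p^2}$. \qed

\section{Posterior Proofs}
\subsection{Bounding the ELBO in the standard models}
Let $v_l$ equal $\sigma_0^2$ for SS-IG, $\sigma_0^2(k_l+2)$ for SS-GL, and $\sigma_0^2c_{\rm reg}^2/(c_{\rm reg}^2+1)$ for SS-GHS. In each case $c\le v_l\le p^C$.

\begin{lemma}\label{lem:elbo}
Consider a standard model under A.1--A.3. Let $q'$ be a law of $\theta$ under which a fixed set $\mathcal S$ of hidden nodes is active and all other hidden nodes are zero. Suppose that the weights of the active nodes and of the output node are independent Gaussians, with means and standard deviations bounded by a fixed power of $p$. Put
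\[
B=p+\sum_{(l,j)\in\mathcal S}(A_l+\log p)+\sum_{(l,j)\in\mathcal S\cup\{\rm output\}}\KL\big(q'(w_{lj}),N(0,v_lI)\big)+n\E_{q'}\|u\|_2^2 .
\]
Then
\begin{equation}\label{e:three}
\E\,\pi^*(\cB)\le\frac{CB}{p^2},\qquad
\E\E_{\pi^*}S\le\frac{CB}{A_0+\log p},\qquad
\E\E_{\pi^*}\dH^2\le\begin{cases}CB/n,&\beta<1,\\ C\sqrt{B/n},&\beta=1.\end{cases}
\end{equation}
\end{lemma}
\begin{proof}
The log-normal factors incur a cost even for pruned nodes. We show that this cost cancels.

\emph{Step 1: pruned nodes.} For $q$ in the variational family, let $J_{lj}(q)$ be the divergence of the local scale factors of node $(l,j)$ from their conditional prior, averaged over the global scale. Let $e_l$ be its infimum over the family. For SS-IG, $e_l=0$. For SS-GHS, $e_l$ is an absolute constant and $J_{lj}$ does not involve the global scale.

For SS-GL, put $a=k_l/2+1$. If $\log\tau_{lj}^2\sim N(\mu,\rho^2)$ and $\log\varsigma^2\sim N(\mu',\rho'^2)$, then
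\begin{equation}\label{e:J}
J_{lj}=\log\Gamma(a)-a(\mu+\mu'-\log2)+\tfrac12e^{\mu+\mu'+(\rho^2+\rho'^2)/2}-\tfrac12\log(2\pi e\rho^2).
\end{equation}
Its minimum over $(\mu,\rho)$ is $e_l+a\rho'^2/2$, where $e_l\le1/(12a)$ is the remainder in Stirling's formula for $\log\Gamma(a)$. So $e_l\le\bar e$ for a constant $\bar e$ in all three models.

Define $\tilde q$ from $q$ by redrawing the local scales of every pruned node from their conditional prior. This leaves the law of $(\theta,z)$ unchanged. In the chain rule for $\KL(q,\pi)$, it replaces $J_{lj}$ by $\gamma_{lj}J_{lj}$. Let $E_0=\sum_{l<L}k_{l+1}e_l$, and let $S_{\rm all}$ count all active hidden nodes. Then
\begin{equation}\label{e:refund}
\cL(\tilde q)=\cL(q)-\sum_{l<L}\sum_j(1-\gamma_{lj})J_{lj}(q)\le\cL(q)-E_0+\bar e\,\E_qS_{\rm all}.
\end{equation}

\emph{Step 2: a comparison distribution.} Extend $q'$ to a member $q_0$ of the variational family as follows. Give the global scale variables, and the local ones of the active and output nodes, log-normal factors with log-standard deviation $\rho=p^{-C'}$, for a large constant $C'$. Their medians are $1$, except that $\tau_{lj}^2$ has median $k_l+2$ in SS-GL. Each such factor costs $O(\log p)$. For $\tau_{lj}^2$ in SS-GL this follows from \eqref{e:J}, and in the other cases the prior is a fixed Gamma or inverse Gamma law. Choose the factors of the pruned nodes so that their total cost is at most $E_0+1$. This is possible by Step 1 when $C'$ is large.

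For an active or output node, $|\log(V_{lj}/v_l)|$ is at most $\rho$ times a sum of four absolute standard Gaussians. Using $V_{lj}$ in place of $v_l$ therefore changes the sum of the expected Gaussian divergences by at most $p^C\rho\le1$. The indicators cost $A_l+\log k_{l+1}$ for each active node, and at most $2L$ for all pruned nodes together. Hence
\[
\Delta(\tilde q_0)\le CB,\qquad\Delta(q_0)\le CB+E_0 .
\]

\emph{Step 3: conclusion.} If $\mathcal Q$ contains all distributions, then $\E\cL(\pi^*)\le\Delta(\tilde q_0)+1\le CB$. For the variational family, \eqref{e:refund} gives
\[
\E\cL(\tilde\pi^*)\le CB+\bar e\,\E\E_{\pi^*}S_{\rm all}.
\]
Since $k_{l+1}\lambda_l\le1$, we have $\log\E_\pi e^{2\bar eS_{\rm all}}\le Le^{2\bar e}\le Cp$. By Lemma~\ref{lem:dv}(a), $2\bar e\,\E\E_{\pi^*}S_{\rm all}\le\E\cL(\tilde\pi^*)+Cp$. Combining the two inequalities gives $\E\cL(\tilde\pi^*)\le CB$.

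In both cases Lemma~\ref{lem:dv} applies, with $CB$ in place of $B$, to a distribution having the same law of $\theta$ as $\pi^*$. For the first bound in \eqref{e:three}, take $h=c_0p^2\mathbf 1_{\cB}$, for which $\E_\pi e^h\le2$ by Theorem~\ref{thm:prior}. For the second, take $h=(A_0+\log p)S$, for which $\E_\pi e^h\le(1+p/k_1)^{k_1}\le e^p$. The third is parts (b) and (c) of that lemma.
\end{proof}

\subsection{Proof of Corollary \ref{cor:post}}
We pass from small prior mass to small posterior mass, as is usual for posterior lower bounds \cite{Castillo}.

(a) We have $\E\cL(\pi^*)\le\inf_{\mathcal Q}\Delta+1$. Apply Lemma~\ref{lem:dv}(a) with $h=c_0p^2\mathbf 1_{\cB}$ and use Theorem~\ref{thm:prior}.

(b) Apply Lemma~\ref{lem:elbo} with $\mathcal S=\emptyset$. Let the output bias be $N(0,1)$ and the other output weights $N(0,v_L)$. Since $\psi(0)=0$, the network equals its output bias, so $B\le C(n+p)$.

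(c) With this $B$, \eqref{e:three} gives $\E\E_{\pi^*}S=o(p)$. So $S\le p$ with probability tending to one. On that event, $\dH^2\le c_0/\log^2p$ implies $\theta\in\cB$, and (b) applies. \qed

\subsection{Proof of Theorem \ref{thm:upper}}
Let $m=\lceil p/\delta\rceil$. The assumptions give $p\le m\le k_1$, and $m\le p^2$ for large $p$. Activate $m$ first-layer nodes with $w_{0j}\sim N(0,v_0I)$. Their Gaussian divergences in Lemma~\ref{lem:elbo} vanish. Put $\bar x=(1,x)$, $r=|\bar x|$ and $r_0^2=1+p/3$, and define
\[
f(x)=-\frac{2r_0^2}{\sqrt p}+a\sum_{j=1}^m\psi(w_{0j}^\top\bar x),\qquad a=\frac{2r_0\sqrt{2\pi}}{m\sqrt{pv_0}} .
\]
For fixed $x$, the preactivations are independent $N(0,v_0r^2)$ variables. By A.1, the variance of $f(x)$ is at most $Cma^2v_0r^2\le Cp/m$. By A.4,
\[
\E\psi(w_{0j}^\top\bar x)=r\sqrt{v_0/(2\pi)}+O\big(1/(r\sqrt{v_0})\big).
\]
Since $\eta_0=(r^2-r_0^2)/\sqrt p$, the bias is
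\[
\E f(x)-\eta_0(x)=-\frac{(r-r_0)^2}{\sqrt p}+O(1/r).
\]
The quantity $r^2-r_0^2$ is a sum of $p$ independent, centered, bounded variables. So $\E_x(r-r_0)^4\le r_0^{-4}\E_x(r^2-r_0^2)^4\le C$. Chebyshev's inequality and $r\ge1$ give $\E_xr^{-2}\le C/p$. Therefore
\[
\E\|f-\eta_0\|_2^2\le C(p/m+1/p)\le C\delta .
\]

If $L=1$, let the output node compute $f$. If $L>1$, use two active nodes in each later hidden layer, with preactivations $f$ and $-f$. The identity $\psi(t)-\psi(-t)=t$ carries $f$ to the output. This specifies $O(m)$ weights after the first layer, whose squares sum to $O(p)$. Make them independent Gaussians with these means and standard deviation $p^{-C'}$. The depth is fixed, $\psi$ is Lipschitz, and all moments involved are polynomial in $p$. So for large $C'$ this adds $O(1/n)$ to the mean squared error, up to a constant factor. Their divergences sum to $O(m\log p+p)$.

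Give each remaining weight of an active or output node the law $N(0,v_l)$. These weights come from pruned nodes, so they have no effect and no cost. Since $p\Lambda=n\delta^2$, we obtain
\[
B\le C(m\Lambda+n\delta)\le Cn\delta=C\sqrt{np\Lambda}=o(p^2).
\]
Now \eqref{e:three} and Markov's inequality give all the upper bounds, because $n\delta/\Lambda=p/\delta\ge p$. They also give $\E\,\pi^*(\cB)\to0$. Outside $\cB$ we have $(S\vee p)\dH^2>c_0p/\log^2p$. The upper bound on each factor thus gives the stated lower bound on the other. \qed

\subsection{Proof of Proposition \ref{prop:edge}}
For swish, $2\{\psi(t)+\psi(-t)\}=2t\tanh(t/2)=t^2+O(t^4)$. Let
\[
\eta^\dagger(x)=2\sum_{i=1}^p\big\{\psi(p^{-1/4}x_i)+\psi(-p^{-1/4}x_i)\big\}-b,
\]
where $x_i$ now denotes a coordinate and $b=O(\sqrt p)$ makes the mean zero. Then $\eta^\dagger-\eta_0$ is a sum of $p$ independent centered terms of size $O(1/p)$. So $\|\eta^\dagger-\eta_0\|_2^2\le C/p$.

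This network has $4p+1$ nonzero parameters, whose squares sum to $O(p)$. Let $q_0$ make them independent Gaussians with these means and standard deviation $p^{-C'}$, and set all other parameters to zero. Then $\Delta(q_0)\le C(p\log p+n/p)\le Cp\log p$. Lemma~\ref{lem:dv}(b) and (c) give the error bounds. The number $N$ of nonzero parameters satisfies $S\le N$ and $\E_\pi p^N\le(1+p/K)^K\le e^p$. Lemma~\ref{lem:dv}(a) with $h=N\log p$ gives $\E\E_{\pi^*}S\le Cp$. \qed

\end{document}
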